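# Lower bounds for input density-free estimation of the nonlinearity in Wiener systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The characteristic of a Wiener system is estimated from $n$ observations. The input is i.i.d. with an arbitrary density on $[0,1]$, the noise is white and Gaussian, and the error is measured at a point drawn from the input density. For almost every unit-gain impulse response of length $p$, and for every positive one, the best density-free rate in probability is $n^{-1/(p+2)+o(1)}$ for Lipschitz characteristics and $n^{-2/(p+4)+o(1)}$ for those with two bounded derivatives. This holds even if the linear subsystem is known. For the average of two inputs and Lipschitz characteristics, the minimax error is expressed, up to constant factors, through the largest size of a set of integers without three-term arithmetic progressions.**

***Index Terms*—Arithmetic progressions, minimax lower bound, nonparametric identification, nonparametric regression, Wiener system.**

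## I. INTRODUCTION

The nonlinearity of a Wiener system is a function of one variable, however long the memory of the linear part. Two ways of recovering it from non-Gaussian inputs are relevant here. In the first, one averages outputs that follow a run of nearly equal inputs, [1], [2]. Greblicki [1] uses runs of length $p$, requires no particular form of the input density, and obtains the rate $n^{-2/(p+4)}$ when the density and the characteristic are smooth. This is the rate of a regression in $p$ variables.

In the second, one estimates the linear part and then smooths in one variable, [3]. For the corresponding single-index regression model, one-dimensional rates are known under restrictions on the design density, [4], [5]. The lower bounds in [5], [6] add only a logarithm, the price of an unknown index. One might thus attribute the slow rate in [1] to an estimate that ignores the cascade structure.

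We show that, once the guarantee is to hold for all input densities, the slow rate belongs to the problem. For almost every impulse response of length $p$, knowledge of the linear part does not improve the exponent at all. For positive responses and Lipschitz characteristics, a single continuous density suffices to show this in the integrated absolute error. The obstruction is arithmetic: an input can be spread over a large set and yet reproduce a typical input level only by staying at that level for $p$ steps. For the average of two inputs, improving on the rate $n^{-1/4}$ turns out to be equivalent to Roth's theorem [7].

With the linear part known, our problem is one of regression under covariate shift, where rates are known to depend on the mass of small balls, [8], [9]. Our task is to find how small a linear filter can make that mass. We use the construction of Salem and Spencer [10] and Behrend [11], see also [12] for other equations with integer coefficients, and extend it to approximate equations with real coefficients. Related avoidance problems for fractal sets are treated in [13]. To our knowledge, the resulting statistical bounds are new.

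## II. THE PROBLEM

The system is described by

$$V_t=\sum_{i=1}^p k_iU_{t-i},\qquad Y_t=m(V_t)+Z_t,\qquad t=1,\dots,n,$$

with $p\ge2$ fixed. This is the model of [1] with a nilpotent state matrix, for which the estimate of [1] has no asymptotic bias. Infinite memory appears only in Section IV-C. The inputs are i.i.d. with a density $f$ on $[0,1]$. The $Z_t$ are i.i.d. $N(0,\sigma^2)$, $\sigma>0$, and independent of the input. We observe $Y_t$ and the *windows* $\mathbf U_t=(U_{t-1},\dots,U_{t-p})$.

The function recovered in [1] is $m(\lambda u)$, where $\lambda=\sum_ik_i$. We assume $\lambda\neq0$ and absorb it in $m$, so that

$$\sum_{i=1}^pk_i=1.\tag{1}$$

The class $\mathcal M_1$ consists of functions on $\mathbb R$ with $|m|\le1$ and Lipschitz constant at most 1. The class $\mathcal M_2$ consists of twice differentiable functions with $|m|,|m'|,|m''|\le1$.

Convergence in [1] holds in probability, at points where $f$ is positive. To compare all densities on equal terms, we draw the point $U$ from $f$, independently of the data. Fix $0<\eta<1/2$. For $s=1,2$, let $\Delta_n(k,s)$ be the infimum of those $\varepsilon$ for which some estimate $\hat m$ satisfies

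$$\sup_f\ \sup_{m\in\mathcal M_s}P\{|\hat m(U)-m(U)|>\varepsilon\}\le\eta .$$

The estimate may depend on $k$. All our lower bounds remain true if it may also depend on $f$. We also use the integrated error

$$\mathrm{MIAE}=E\int|\hat m(u)-m(u)|f(u)\,du .$$

We write $\|k\|=\sum_i|k_i|$ and $n'=\lfloor n/p\rfloor$. Positive constants $c,C$ depend only on $k,\sigma,\eta$ and may change from line to line. The number $n$ exceeds a threshold depending on the same quantities.

## III. THE ESTIMATE AND ITS OPTIMALITY

### A. Convergence rate

Let $T(u,h)=\{t:\max_i|U_{t-i}-u|\le h\}$ and $\nu(u,h)=|T(u,h)|$. The estimate of [1] with the rectangular kernel is

$$\hat m_p(u)=\frac1{\nu(u,h)}\sum_{t\in T(u,h)}Y_t,\qquad 0/0=0.\tag{2}$$

For a rough density, its bias need not be of order $h^2$. For $\mathcal M_2$ we therefore use $\tilde m_p(u)=\sum_{t\in T(u,h)}w_tY_t$, where the weights minimize $\sum w_t^2$ subject to

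$$w_t\ge0,\qquad \sum w_t=1,\qquad \sum w_t\mathbf U_t=(u,\dots,u).\tag{3}$$

If (3) has no solution, $\tilde m_p(u)=0$. Neither estimate uses $k$ or $f$.

*Theorem 1:* Let $k$ satisfy (1) and let $f$ be any density on $[0,1]$.

(a) If $m\in\mathcal M_1$ and $h=n^{-1/(p+2)}$, then $P\{|\hat m_p(U)-m(U)|>Cn^{-1/(p+2)}\}\le\eta$.

(b) If $m\in\mathcal M_1$ and (2) is used with $h(u)=\min\{h>0:h^2\nu(u,h)\ge1\}$, then $\mathrm{MIAE}\le Cn^{-1/(p+2)}$.

(c) If $m\in\mathcal M_2$ and $h=n^{-1/(p+4)}$, then $P\{|\tilde m_p(U)-m(U)|>Cn^{-2/(p+4)}\}\le\eta$.

*Proof:* The windows $\mathbf U_p,\mathbf U_{2p},\dots,\mathbf U_{n'p}$ are independent. Hence, if a window falls in a given set with probability $q$, and $L\ge1$, then

$$P\{\text{fewer than $L$ windows fall in the set}\}\le\frac{4L}{n'q}.\tag{4}$$

This follows from Chebyshev's inequality if $n'q\ge2L$ and is trivial otherwise.

For $h\le1$, split $[0,1]$ into at most $2/h$ cells of length at most $h$. The quantity $a(u)=P\{|U_0-u|\le h\}$ is at least the mass of the cell containing $u$, so $E\{1/a(U)\}\le2/h$. Using (4) with $q=a(u)^p$ and the inequality $\min(1,x)\le x^{1/p}$, we get

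$$P\{\nu(U,h)<L\}\le\frac2h\left(\frac{4L}{n'}\right)^{1/p}.\tag{5}$$

By (1), $|V_t-u|\le\|k\|h$ for $t\in T(u,h)$. Given the inputs, and if $\nu(u,h)>0$, estimate (2) thus has bias at most $\|k\|h$ and variance $\sigma^2/\nu(u,h)$.

For (a), take $L=\alpha h^{-2}$, with a constant $\alpha>0$ so small that (5) is at most $\eta/2$, and apply Chebyshev's inequality to the noise.

For (b), note that $h(u)\le1$ and that the conditional mean absolute error is at most $(\|k\|+\sigma)h(u)$. Put $\varepsilon_n=n^{-1/(p+2)}$. By (5), for $\varepsilon\le1$,

$$P\{h(U)>\varepsilon\}=P\{\nu(U,\varepsilon)<\varepsilon^{-2}\}\le C(\varepsilon_n/\varepsilon)^{1+2/p}.$$

Integrating over $\varepsilon\ge\varepsilon_n$ gives $Eh(U)\le C\varepsilon_n$.

For (c), let $b(u)$ be the smaller of the masses of $[u-h,u]$ and $[u,u+h]$. Within one cell, the points having less than $\tau$ of that cell's mass on their left form a set of mass at most $\tau$, and likewise on their right. Thus $P\{b(U)<\tau\}\le4\tau/h$, which equals $\eta/3$ for $\tau=\eta h/12$.

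Suppose $b(u)\ge\tau$. The point $\mathbf u=(u,\dots,u)$ splits $[u-h,u+h]^p$ into $2^p$ boxes, each of mass at least $\tau^p$. Take $L=\alpha nh^p=\alpha h^{-4}$ with $\alpha$ small. By (4), with probability at least $1-\eta/3$, each box contains at least $L$ windows in its interior.

A group of $2^p$ windows, one from each box, has $\mathbf u$ in its convex hull. Otherwise some vector $v$ would satisfy $v^T(\mathbf U_t-\mathbf u)>0$ throughout the group, which fails in a box whose signs are opposite to those of $v$. Averaging the convex weights of $\lceil L\rceil$ disjoint groups gives a solution of (3) with $\sum w_t^2\le1/L$. The conditional variance of $\tilde m_p(u)$ is then at most $\sigma^2h^4/\alpha$. Since (3) implies $\sum w_tV_t=u$, Taylor's formula bounds its bias by $\|k\|^2h^2/2$. Chebyshev's inequality completes the proof. ■

### B. Lower bound

Put $k_0=-1$. We call $k$ *definite* if there is a field embedding $\chi:\mathbb Q(k_1,\dots,k_p)\to\mathbb R$ such that $\chi(k_0),\dots,\chi(k_p)$ are nonzero and one of them has the sign opposite to all the others. This covers three cases.

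- Every response with all $k_i>0$ is definite, with $\chi$ the identity.
- Every response with $p=2$ and $k_1k_2\ne0$ is definite, with the same $\chi$.
- Lebesgue-almost every response on the hyperplane (1) is definite, whatever its signs. Indeed, outside a null set, $k_1,\dots,k_{p-1}$ are algebraically independent over $\mathbb Q$. Then $\chi$ may send them to any algebraically independent positive numbers with sum less than 1.

*Theorem 2:* If $k$ is definite, then, for $s=1,2$,

$$\Delta_n(k,s)=n^{-s/(2s+p)+o(1)}.$$

The proof rests on the following notion. A finite set $A$ is *$h$-free* if, for $a_0,\dots,a_p\in A$,

$$\Big|\sum_{i=1}^pk_ia_i-a_0\Big|<2h\quad\text{implies}\quad a_0=a_1=\dots=a_p.$$

Taking $a_1=\dots=a_p$ shows that the points of $A$ are at least $2h$ apart. Let $M(h)$ be the largest size of an $h$-free subset of $[1/4,3/4]$. Lemma 1 in the Appendix shows that $M(h)=h^{-1+o(1)}$ for definite $k$.

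For an $h$-free set $A$, put $\zeta=h/(2\|k\|)\le h/2$. Let $f_A$ be the average, over $a\in A$, of the symmetric triangular densities on $[a-\zeta,a+\zeta]$. If each $U_{t-i}$ is within $\zeta$ of some $a_i\in A$, then $|V_t-\sum k_ia_i|\le h/2$. If also $|V_t-a|<h$ for some $a\in A$, then every $a_i$ equals $a$. Thus, under $f_A$,

$$P\{|V_t-a|<h\}\le|A|^{-p},\qquad a\in A.\tag{6}$$

*Proof of Theorem 2:* The upper bound follows from Theorem 1. Fix $0<\gamma<1$ and put $h=n^{-1/(2s+p(1-\gamma))}$. By Lemma 1, for large $n$ there is an $h$-free set $A\subset[1/4,3/4]$ with $|A|\ge h^{-(1-\gamma)}$. Then $n|A|^{-p}h^{2s}\le1$. By (6), Lemma 2 in the Appendix applies to $f_A$ with $w=1$ and gives $\Delta_n(k,s)\ge ch^s$. Since $\gamma$ is arbitrary, the theorem follows. ■

### C. A single density

The density in the last proof changes with $n$. For the integrated error this can be avoided.

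*Theorem 3:* Let all $k_i>0$. There is a continuous density $f$ on $[0,1]$, not depending on $n$, for which

$$\inf_{\hat m}\sup_{m\in\mathcal M_1}\mathrm{MIAE}=n^{-1/(p+2)+o(1)},$$

where the estimates may use both $k$ and $f$.

*Proof:* The upper bound is Theorem 1(b). Put $\theta=\min_ik_i/4\le1/8$ and $I_j=[(1-\theta)\theta^j,\theta^j]$ for $j\ge0$.

Suppose that all entries of a window lie in $\bigcup_lI_l$ and that $V_t\in I_j$. An entry in $I_l$ with $l<j$ would give $V_t\ge4(1-\theta)\theta^j>\theta^j$. So all entries are at most $\theta^j$. An entry in $I_l$ with $l>j$ would then give $V_t\le(1-4\theta(1-\theta))\theta^j<(1-\theta)\theta^j$. Hence all entries lie in $I_j$.

For $j\ge1$, take a largest $4^{-j^2}$-free subset of $[1/4,3/4]$ and map $[0,1]$ affinely onto $I_j$. By (1), the image $A_j$ is $h_j$-free with $h_j=\theta^{j+1}4^{-j^2}$. Its $h_j$-neighborhood lies in $I_j$, so $h_j|A_j|\le1$. Put $w_j=2^{-j}h_j|A_j|$. By Lemma 1,

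$$|A_j|=h_j^{-1+o(1)},\qquad w_j=h_j^{o(1)},\qquad h_{j+1}=h_j^{1+o(1)}.$$

With $f_0$ the symmetric triangular density on $I_0$, define

$$f=\sum_{j\ge1}w_jf_{A_j}+\Big(1-\sum_{j\ge1}w_j\Big)f_0 .$$

The $j$th term of the series has height $2^{1-j}$, so $f$ is continuous.

If $|V_t-a|<h_j$ for some $a\in A_j$, then all entries of the window lie in $I_j$. The argument leading to (6) bounds the probability of this event by $(w_j/|A_j|)^p\le h_j^p$. Choose the smallest $j$ with $h_j\le n^{-1/(p+2)}$. Lemma 2 gives

$$\sup_{m\in\mathcal M_1}\mathrm{MIAE}\ge cw_jh_j=n^{-1/(p+2)+o(1)}.\qquad■$$

## IV. EXAMPLES

### A. The average of two inputs

Here the $o(1)$ in Theorem 2 can be identified. Let $r(N)$ be the largest size of a subset of $\{1,\dots,N\}$ containing no progression $x<y<z$ with $x+z=2y$.

*Theorem 4:* Let $k=(1/2,1/2)$ and $N_n=\max\{N:Nr(N)\le\sqrt n\}$. Then

$$c/N_n\le\Delta_n(k,1)\le C/N_n .$$

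*Proof:* For the lower bound, put $N=N_n+1$ and take a progression-free set $S\subset\{1,\dots,N\}$ of size $r(N)$. Let $A=\{(x-1/2)/N:x\in S\}$. On $A$, the quantity $(a_1+a_2)/2-a_0$ is a multiple of $1/(2N)$ and vanishes only if $a_0=a_1=a_2$. So $A$ is $h$-free with $h=1/(4N)$. Since $nh^2/r(N)^2\le1$, (6) and Lemma 2 give $\Delta_n(k,1)\ge ch$.

For the upper bound, put $N=N_n$. Let $\pi(y)$ be the input mass of the cell $[(y-1)/N,y/N)$, and let

$$Q(y)=\sum_{x+z=2y}\pi(x)\pi(z).$$

The average of points from cells $x$ and $z$, with $x+z=2y$, lies in cell $y$. Hence $P\{|V_t-u|\le1/N\}\ge Q(y)$ for $u$ in cell $y$.

For $\tau>0$, let $B=\{y:Q(y)<\tau\}$ and $w=\sum_{y\in B}\pi(y)$. On $B$ we have $\pi(y)^2\le Q(y)<\tau$, so we may select each $y\in B$ independently with probability $\pi(y)/\sqrt\tau$. The expected number of selected points is $w/\sqrt\tau$. The expected number of progressions among them is at most

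$$\frac{1}{2\tau^{3/2}}\sum_{y\in B}\pi(y)Q(y)\le\frac{w}{2\sqrt\tau}.$$

Following the usual deletion method, remove one point from each progression. What remains is progression-free, whence

$$w\le2r(N)\sqrt\tau .$$

For $\tau=(\eta/(6r(N)))^2$ we get $w\le\eta/3$ and $n\tau\ge cN^2$. Lemma 3 in the Appendix, with $h=1/N$, completes the proof. ■

Since $N_nr(N_n)\le\sqrt n\le4N_nr(N_n)$, the theorem says that

$$\Delta_n(k,1)\asymp n^{-1/4}\sqrt{r(N_n)/N_n}.$$

The numbers $N_n$ run through all positive integers. Thus the statement $\Delta_n(k,1)=o(n^{-1/4})$ is equivalent to Roth's theorem, $r(N)=o(N)$. For large $N$ it is known that

$$e^{-C\sqrt{\log N}}\le r(N)/N\le e^{-c(\log N)^{1/9}}.$$

The first bound is from [11]. The second is the refinement in [15] of the theorem of Kelley and Meka [14]; see [16] for further progress. Consequently,

$$n^{-1/4}e^{-C\sqrt{\log n}}\le\Delta_n(k,1)\le n^{-1/4}e^{-c(\log n)^{1/9}}.$$

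In particular, the factor $n^{o(1)}$ in Theorem 2 cannot in general be replaced by a constant or a power of $\log n$.

### B. Paired coefficients

Theorem 2 does not extend to all responses with nonzero coefficients.

*Theorem 5:* Let $k$ be a permutation of $(1,b_1,-b_1,\dots,b_l,-b_l)$. Then $\Delta_n(k,1)\asymp n^{-1/3}$.

*Proof:* Relabeling the entries of a window, write $V_t-U=S-S'$, where

$$S=X_0+\sum_ib_iX_i,\qquad S'=U+\sum_ib_iX_i'.$$

The pairs $(X_0,S)$ and $(U,S')$ are i.i.d. For $h\le1$, the range of $S$ is covered by $D\le2\|k\|/h$ disjoint cells of length at most $h$. Let $B=\{u:P\{|V_t-u|\le h\}<\tau\}$ and $w=P\{U\in B\}$. By the Cauchy–Schwarz inequality,

$$w\tau\ge P\{U\in B,\ |S-S'|\le h\}\ge\sum_{\text{cells }I}P\{X_0\in B,\ S\in I\}^2\ge\frac{w^2}{D}.$$

Thus $w\le\eta/3$ for $\tau=\eta/(3D)\ge ch$. Lemma 3 with $h=n^{-1/3}$ gives the upper bound.

For the lower bound, put $N=\lceil n^{1/3}\rceil$, $h=1/(2N)$, and $A=\{(x-1/2)/N:x=1,\dots,N\}$. Let $f$ be uniform on the $h/2$-neighborhood of $A$. Then $f\le2$. As one coefficient equals 1, the density of $V_t$ is also at most 2. Lemma 2 applies with $w=1$ and $q=4h$. ■

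For odd $p$, the Lipschitz exponent is therefore $1/3$ at these responses and $1/(p+2)$ at almost all responses arbitrarily close to them.

### C. A first-order system

For infinite memory, the estimate of [1] trades its asymptotic bias against its rate. A simpler argument, based on rare extreme inputs, shows that here no estimate has a polynomial density-free MIAE. In this subsection the whole past input is available, and $p$ is only the parameter of (2).

*Theorem 6:* Let $k_i=(1-\rho)\rho^{i-1}$ for all $i\ge1$, where $0<\rho<1$, and put $\ell=\log(1/\rho)$. Then

$$ce^{-2\sqrt{\ell\log n}}\le\inf_{\hat m}\sup_f\sup_{m\in\mathcal M_1}\mathrm{MIAE}\le Ce^{-\sqrt{(\ell/2)\log n}}.$$

The upper bound is attained by (2) with suitable $p$ and $h$.

*Proof:* Take $p=\lfloor\sqrt{\log n/(2\ell)}\rfloor$ and $h=\rho^p$, so that $n^{-1/p}\le h^2$. For $t\in T(u,h)$ we have $|V_t-u|\le h+\rho^p=2h$. The conditional mean absolute error of (2) is at most $(2+\sigma)h$ if $\nu(u,h)\ge h^{-2}$, and at most $2+\sigma$ otherwise. By (5), the second case has probability at most

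$$2h^{-1}(8p)^{1/p}\rho^{-2}n^{-1/p}\le Ch.$$

This proves the upper bound.

Now take $p=\lceil\sqrt{\log n/\ell}\,\rceil$, $h=k_p/2$, and $w=n^{-1/p}$. Let $f$ spread mass $w$ uniformly on $[1-h/2,1]$ and the rest uniformly on $[0,1/2]$. If one of the last $p$ inputs is at most $1/2$, then $1-V_t\ge h$. Hence $P\{|V_t-1|<h\}\le w^p=1/n$. Lemma 2 with $A=\{1\}$ gives the lower bound $cwh\ge ce^{-2\sqrt{\ell\log n}}$. ■

## V. FINAL REMARKS

For definite responses of length $p$, the exponent $2/(p+4)$ of [1] is the best possible in the density-free sense. After reweighting, it is attained with no smoothness of the density. For Lipschitz characteristics, the original estimate already has the best exponent.

Our bounds concern uniformity over densities, or integration over operating points. At a fixed point where a fixed density is continuous and positive, a known response still permits the rate $n^{-1/3}$, with a constant depending on the point and the density. The criterion also matters. If the error is measured at an independent copy of $V_t$, the problem with known $k$ is an ordinary univariate regression, and the rate $n^{-1/3}$ is distribution-free, [17].

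We have not classified all responses. For example, $k=(2,2,-3)$ is covered by neither Theorem 2 nor Theorem 5. It leads to the equation $2a_1+2a_2=3a_3+a_0$, whose solution-free sets are studied in [12] and [18].

## VI. APPENDIX

### A. Free sets

*Lemma 1:* If $k$ is definite, then $M(h)=h^{-1+o(1)}$ as $h\to0$.

*Proof:* Separation gives $M(h)\le1+1/(4h)$. For the converse, fix $\gamma>0$ and write $\Lambda(a_0,\dots,a_p)=\sum_{i=0}^pk_ia_i$.

*Step 1: digits on which $\Lambda$ takes few values.* We use boxes of polynomials in $k$, as in the study of sums of dilates, [19]. Let $E_d$ be the additive group generated by the monomials in $k_1,\dots,k_p$ of total degree at most $d$. It is finitely generated and torsion-free, hence free, and its rank $R_d$ satisfies $1\le R_d\le(d+1)^p$. Since the ranks do not grow exponentially, $R_{d+1}<(1+\gamma)R_d$ for some $d$.

Let $G$ consist of the combinations of a basis of $E_d$ with coefficients in $\{0,\dots,H-1\}$, so that $|G|=H^{R_d}$. The set $\Gamma=\Lambda(G^{p+1})$ lies in $E_{d+1}$, and its elements have coordinates $O(H)$ in a fixed basis of that group. Thus $|\Gamma|=O(H^{R_{d+1}})$, and we may fix $H\ge2$ such that

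$$|\Gamma|\le|G|^{1+\gamma}.$$

By (1), $\Gamma$ contains $G-G$. Let $\beta>0$ be the smallest modulus of a nonzero element of $\Gamma$, and let $\mu=\max_{g\in G}|g|$.

*Step 2: words with no nontrivial exact solution.* As in [10], classify the words of $G^J$ by the number of occurrences of each digit. The largest class $\mathcal T_J$ satisfies

$$|\mathcal T_J|\ge|G|^J/(J+1)^{|G|}.$$

Suppose that $g^0,\dots,g^p\in\mathcal T_J$ and $\sum_ik_ig^i=0$. Apply $\chi$ to each coordinate and put $z^i=\chi(g^i)\in\mathbb R^J$. Then $\sum_i\chi(k_i)z^i=0$ and $\sum_i\chi(k_i)=0$. By definiteness, one of the $z^i$ is a convex combination of all the others with positive weights. All the $z^i$ have the same Euclidean norm, because their coordinates are permutations of one another. By strict convexity of the ball, they coincide. Since $\chi$ is injective, $g^0=\dots=g^p$.

*Step 3: projection to the line.* Let $\xi$ be uniform on $[0,1]^J$ and put $\delta=\beta/(4|\Gamma|^J)$. A nonzero vector $e\in\Gamma^J$ has a coordinate of modulus at least $\beta$, so $P\{|\xi^Te|<\delta\}\le2\delta/\beta$. These probabilities sum to at most $1/2$. We may therefore fix $\xi$ with $|\xi^Te|\ge\delta$ for every nonzero $e\in\Gamma^J$.

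For $g\in\mathcal T_J$, put

$$x(g)=\frac12+\frac{\xi^Tg}{4J\mu}\in[1/4,3/4].$$

Since $\sum_{i=0}^pk_i=0$,

$$\Lambda\big(x(g^0),\dots,x(g^p)\big)=\frac{\xi^Te}{4J\mu},\qquad e=\sum_{i=0}^pk_ig^i\in\Gamma^J.$$

If the left side has modulus less than $\delta/(4J\mu)$, then $e=0$, and the words coincide by Step 2. Taking $g^1=\dots=g^p$ shows in particular that $x$ is injective. Hence $x(\mathcal T_J)$ has $|\mathcal T_J|$ points and is $h_J$-free, where

$$h_J=\frac{\beta}{32J\mu|\Gamma|^J}.$$

For $h_{J+1}<h\le h_J$ we thus have $M(h)\ge|\mathcal T_J|$. As $G,\Gamma,\beta,\mu$ do not depend on $J$,

$$\liminf_{h\to0}\frac{\log M(h)}{\log(1/h)}\ge\frac{\log|G|}{\log|\Gamma|}\ge\frac1{1+\gamma}.$$

Letting $\gamma\to0$ completes the proof. ■

### B. Error bounds

The next lemma is a version of Assouad's argument, see [20]. It holds for finite and infinite responses.

*Lemma 2:* Let $0<h\le1$, $w>0$, and $s\in\{1,2\}$. Let $A$ be a finite set whose points are at least $2h$ apart. Suppose that, under $f$,

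$$P\{\operatorname{dist}(U,A)\le h/2\}\ge w,\qquad \max_{a\in A}P\{|V_t-a|<h\}\le q,$$

and that $nqh^{2s}\le1$. There is $c>0$, depending only on $\sigma$ and $\eta$, such that every estimate satisfies

$$\sup_{m\in\mathcal M_s}P\{|\hat m(U)-m(U)|\ge ch^s\}>\eta w .$$

Consequently, $\sup_{m\in\mathcal M_s}\mathrm{MIAE}\ge c\eta wh^s$.

*Proof:* Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to 1 on $[-1/2,1/2]$ and to 0 outside $(-1,1)$. For $\omega\in\{-1,1\}^A$, put

$$m_\omega(v)=ch^s\sum_{a\in A}\omega_a\psi\Big(\frac{v-a}h\Big).$$

The bumps do not overlap, so $m_\omega\in\mathcal M_s$ for small $c$. We also require $c<\sigma(1-2\eta)$.

Let $\omega$ and $\omega'$ differ only at $a$. The input law is the same under both, and the outputs are conditionally Gaussian. The Kullback–Leibler divergence between the two data laws is therefore

$$\frac{2c^2h^{2s}}{\sigma^2}\sum_{t=1}^nE\psi^2\Big(\frac{V_t-a}h\Big)\le\frac{2c^2}{\sigma^2}.$$

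By Pinsker's inequality, their total variation distance is at most $c/\sigma$.

If $|u-a|\le h/2$, then $|m_\omega(u)-m_{\omega'}(u)|=2ch^s$. The two probabilities of an error of at least $ch^s$ at $u$ thus sum to at least $1-c/\sigma$. Averaging over uniform $\omega$ and over $U$ gives an error probability of at least $w(1-c/\sigma)/2>\eta w$. ■

*Lemma 3:* Let $k$ have length $p$, and put $q(u)=P\{|V_t-u|\le h\}$. If $P\{q(U)<\tau\}\le\eta/3$ for every $f$, and $n'\tau\ge12/\eta$, then

$$\Delta_n(k,1)\le h+C(n\tau)^{-1/2}.$$

*Proof:* Since $k$ is known, so are the $V_t$. Estimate $m(u)$ by the average of those $Y_t$ for which $|V_t-u|\le h$, and by 0 if there are none. Put $L=\eta n'\tau/12\ge1$. If $q(u)\ge\tau$, then by (4) the average has fewer than $L$ terms with probability at most $\eta/3$. With at least $L$ terms, its conditional bias is at most $h$ and its conditional variance is at most $\sigma^2/L$. By Chebyshev's inequality, the error then exceeds $h+\sigma\sqrt{3/(\eta L)}$ with probability at most $\eta/3$. The three exceptional probabilities sum to at most $\eta$. ■
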